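# ON CRITICAL DIMENSIONS AND WORST-CASE ORDERS OF LAVRENTIEV REGULARIZATION FOR PARABOLIC CONTROL PROBLEMS WITH SMOOTH STATE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic control problems for the heat equation in $N$ space dimensions with pointwise state constraints, no control constraints, and an arbitrary bounded coefficient $\beta$ in front of the control. We assume smooth state bounds, a bounded target, a nonnegative Robin coefficient and a bounded Slater control. In the first part, the control is distributed and the bounds satisfy a sign condition on the boundary. We prove that the optimal control belongs to weak $L^{2+2/N}$ and that the optimal state is continuous for $N\le3$. Lavrentiev regularization with parameter $\lambda$ converges with order $1/(N+2)$, and with order $\min\{2/(N+4),1/N\}$ if $\lambda\beta\ge0$. One example in each dimension shows that all four statements are best possible. In the second part, we show that the optimal state of the boundary control problem is continuous for $N=1$ and can be discontinuous for every $N\ge2$.

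**Mathematics Subject Classification.** 49K20, 49N10, 49N60.

## 1. Introduction

This paper is concerned with the restrictions on the space dimension in the theory of parabolic control problems with pure state constraints. Our goal is to determine which of them are necessary, and how fast Lavrentiev regularization converges in the worst case.

Let us recall where these restrictions come from. Without control constraints, the optimal control $\bar u$ is a priori only square integrable. The classical multiplier rule needs continuous states [2], and $L^2$-controls guarantee these only for distributed control in dimension $N=1$.

Neitzel and Tröltzsch [12] studied the Lavrentiev regularization of [11] for such problems and proved its convergence for $N=1$. For $N>1$ they assume $\bar u\in L^r(Q)$ with $r>N/2+1$. For their boundary control method they assume $\bar u\in L^s(\Sigma)$ with $s>N+1$; see [12, Theorem 2.8, Remark 2.9, Assumption 3.2]. They also observe that the distributed problem admits a Lavrentiev parameter of either sign [12, Remark 2.10]. They prove no rate, but expect order $1/2$ if the regularized controls stay bounded.

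More is known when the control acts in the whole domain. Casas, Mateos and Vexler [4] proved boundedness of optimal controls for elliptic problems. Christof and Vexler [6] obtained improved regularity for parabolic problems in any dimension under a compatibility condition on the bound. These are the closest predecessors of our Section 2.1. Schiela [13] derived multiplier rules for certain problems with discontinuous states. Order $1/2$ was proved in [5] for elliptic problems with control bounds. Arbitrary measurable control regions are admitted in [12] and, together with control bounds, in the recent paper [3]. For such regions and unconstrained controls, we know of no earlier sharp result on integrability, continuity or convergence orders.

We will address three questions under Assumption 1.1 below.

1. *When do the hypotheses of [12] on $\bar u$ hold automatically?* For distributed control under the sign condition (C) below, they do exactly if $N\le3$. For boundary control with general smooth bounds, they do exactly if $N=1$. In all other dimensions even the optimal state can be discontinuous.
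2. *What is the worst-case order of convergence?* For distributed control with (C) and $\lambda\beta\ge0$, it is
$$\kappa:=\min\Big\{\frac2{N+4},\frac1N\Big\}.$$
This is less than $1/2$ already for $N=1$.
3. *Does the sign of $\lambda$ matter?* It does. If $\lambda\beta\ge0$ is dropped, the worst-case order is $1/(N+2)<\kappa$.

Let us now state the problems. We set $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and
$$Ay=y_t-\Delta y,\qquad A^*p=-p_t-\Delta p,\qquad By=\partial_ny+\alpha y .$$
For distributed control, $D=Q$ and the state $y=Su$ solves $Ay=\beta u$, $By=0$, $y(0)=0$. For boundary control, $D=\Sigma$ and $y=Su$ solves $Ay=0$, $By=\beta u$, $y(0)=0$. The problem
$$\min_{u\in L^2(D)} f(u):=\frac12\|Su-y_d\|_{L^2(Q)}^2+\frac\nu2\|u\|_{L^2(D)}^2,\qquad y_a\le Su\le y_b\ \text{ a.e. in }Q,$$
is called $(PD)$ in the first case and $(PB)$ in the second.

**Assumption 1.1.** *$\Omega\subset\mathbb R^N$ is a bounded $C^{1,1}$-domain, $\nu>0$, $0\le\alpha\in L^\infty(\Sigma)$, $\beta\in L^\infty(D)$, $y_d\in L^\infty(Q)$, and $y_a,y_b\in C^{2,1}(\bar Q)$. There are $\hat u\in L^\infty(D)$ and $\sigma>0$ with $y_a+\sigma\le S\hat u\le y_b-\sigma$ in $\bar Q$.*

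This assumption is in force throughout. It asks more of the bounds than [12], where they are only continuous. It implies that there is a unique optimal control $\bar u$, whose state we denote by $\bar y$. Some results also use the condition
$$By_a\le0\le By_b\quad\text{on }\Sigma,\tag{C}$$
which holds for constant bounds. We put $\theta=2$ if (C) holds and $\theta=1$ otherwise.

We write $\|\cdot\|_q$ for the $L^q$-norm, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2$. The truncation at level $k$ is $T_kp=\max(-k,\min(k,p))$. Constants $c,C>0$ depend only on the data.

Let $Y$ be the space of all $y\in W(0,T)$ with $Ay\in L^2(Q)$ and $By\in L^2(\Sigma)$ in the weak sense, and put
$$[y,\varphi]=\int_Q(Ay)\varphi+\int_\Sigma(By)\varphi .$$
For $g\in L^2(Q)$, let $p=Pg$ solve $A^*p=g$, $Bp=0$, $p(T)=0$. Then $[y,Pg]=(y,g)$ for all $y\in Y$ with $y(0)=0$. Besides the weak maximum principle, we use the following facts from [2] and [10, Chapter II, §3].

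**Theorem 1.2.** *If $y\in Y$, $y(0)=0$, $Ay\in L^r(Q)$ with $r>N/2+1$, and $By\in L^s(\Sigma)$ with $s>N+1$, then $y\in C(\bar Q)$. The space $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ embeds continuously into $L^{2+4/N}(Q)$, and its trace operator is continuous into $L^{2+2/N}(\Sigma)$.*

We also need two versions of classical results, the truncation estimate of Boccardo and Gallouët [1] and Kato's inequality [9]. Both hold for the forward equation as well, by reversing time.

**Lemma 1.3.** *For $p=Pg$ and $k>0$,*
$$|Q\cap\{|p|>k\}|\le C(\|g\|_1/k)^{1+2/N},\qquad |\Sigma\cap\{|p|>k\}|\le C(\|g\|_1/k)^{1+1/N},\tag{1.1}$$
$$\|p\|_\infty\le C\|g\|_1^{2/(N+2)}\|g\|_\infty^{N/(N+2)}.\tag{1.2}$$

*Proof.* Testing the equation with $T_kp$ gives $\sup_t\|T_kp(t)\|^2+\|\nabla T_kp\|^2\le Ck\|g\|_1$. Theorem 1.2 and Chebyshev's inequality yield (1.1).

Now let $z$ solve the forward problem with a source $\varphi\in L^2(Q)$, $\|\varphi\|_1\le1$. Integrating (1.1) for $z$ gives $\|z-T_kz\|_1\le Ck^{-2/N}$. Hence
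$$(p,\varphi)=(g,z)\le k\|g\|_1+Ck^{-2/N}\|g\|_\infty .$$
Minimizing over $k$ proves (1.2). □

**Lemma 1.4.** *Let $p\in W(0,T)$ satisfy $A^*p=g\in L^2(Q)$, $0\ge Bp\in L^2(\Sigma)$ and $p(T)\le0$. For $k\ge0$ and $0\le h\in Y\cap L^\infty(Q)$,*
$$[h,(p-k)^+]\le\int_{\{p>k\}}hg.\tag{1.3}$$
*In particular,*
$$\int_{\{p>k\}}g\ge0,\qquad (p-k)^+\le P(\chi_{\{p>k\}}g).\tag{1.4}$$

*Proof.* Let $\phi$ be smooth and convex, with $\phi=0$ on $(-\infty,k]$ and with bounded $\phi'$ and $\phi''$. Test the equation for $h$ with $\phi(p)$, test the equation for $p$ with $h\phi'(p)$, and subtract. The terms containing $\nabla h\cdot\nabla p$ cancel. Mollification in time shows that the time derivatives add up to the derivative of $\int_\Omega h\phi(p)$. Thus
$$[h,\phi(p)]-\int_Qh\phi'(p)g=-\int_\Omega h\phi(p)\Big|_{t=0}-\int_Qh\phi''(p)|\nabla p|^2+\int_\Sigma h\Big(\phi'(p)Bp-\alpha\big(p\phi'(p)-\phi(p)\big)\Big).$$
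The right-hand side is nonpositive, since $p\phi'(p)\ge\phi(p)$ by convexity. Letting $\phi'$ increase to $\chi_{(k,\infty)}$ gives (1.3).

For (1.4), first take $h=1$. Then take for $h$ the forward solution with an arbitrary bounded nonnegative source. □

## 2. Distributed optimal control problems

### 2.1. Integrability of the optimal control

Lemma 2.1 and Theorem 2.2 apply to both types of control. The lemma estimates the part of an adjoint state above the level $k$ by the defect in complementarity. It makes no reference to $\beta$.

**Lemma 2.1.** *Let $p=P(g+\mu_a-\mu_b)$, where $g,\mu_a,\mu_b\in L^2(Q)$, $\mu_a,\mu_b\ge0$ and $\|g\|_{1+2/N}+\|\mu_a+\mu_b\|_1\le M$. Let $y\in Y$ and $\eta\in[0,1]$ be such that $h_a=y-y_a+\eta$ and $h_b=y_b-y+\eta$ are nonnegative. Then, for all $k\ge0$,*
$$[y,p-T_kp]+2\sigma\Big(\int_{\{p<-k\}}\mu_a+\int_{\{p>k\}}\mu_b\Big)\le(h_a,\mu_a)+(h_b,\mu_b)+C_M(1+k)^{-\theta/N}.\tag{2.1}$$

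*Proof.* We have $2\sigma\le h_a+h_b\le C$. Apply (1.3) to the pairs $(h_a,p)$ and $(h_b,-p)$ and add. Since $[\eta,\varphi]\ge0$ for $\varphi\ge0$, this gives
$$[y,p-T_kp]\le\int_{\{p>k\}}h_a(\mu_a-\mu_b)+\int_{\{p<-k\}}h_b(\mu_b-\mu_a)+\mathcal R,$$
$$\mathcal R=[y_a,(p-k)^+]-[y_b,(-p-k)^+]+C\int_{\{|p|>k\}}|g| .$$
Because $h_b\ge2\sigma-h_a$, the coefficient of $\mu_a$ is at most $h_a-2\sigma\chi_{\{p<-k\}}$. In the same way, the coefficient of $\mu_b$ is at most $h_b-2\sigma\chi_{\{p>k\}}$.

By (1.1) and Hölder's inequality, the integrals over $Q$ in $\mathcal R$ are at most $C_M(1+k)^{-2/N}$. Those over $\Sigma$ are at most $C_M(1+k)^{-1/N}$, and they are nonpositive under (C). □

**Theorem 2.2.** *For $k\ge1$, the optimal control of $(PD)$ or $(PB)$ satisfies*
$$\int_{D\cap\{|\bar u|>k\}}\bar u^2\le Ck^{-\theta/N}.\tag{2.2}$$
*Hence $\bar u$ lies in weak $L^{2+\theta/N}(D)$, and in $L^q(D)$ for all $q<2+\theta/N$.*

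*Proof.* We use the penalization of [8]. Let $u_\gamma$, with state $y_\gamma$, minimize
$$f(u)+\frac\gamma2\|(y_a-Su)^+\|^2+\frac\gamma2\|(Su-y_b)^+\|^2 .$$
The minimum is at most $f(\bar u)$. So every weak cluster point for $\gamma\to\infty$ is feasible and optimal, and $f(u_\gamma)\to f(\bar u)$. It follows that $u_\gamma\to\bar u$ in $L^2(D)$.

Put $\mu_a^\gamma=\gamma(y_a-y_\gamma)^+$, $\mu_b^\gamma=\gamma(y_\gamma-y_b)^+$ and $p_\gamma=P(y_d-y_\gamma+\mu_a^\gamma-\mu_b^\gamma)$. Optimality gives
$$f'(u_\gamma)v=(\mu_a^\gamma-\mu_b^\gamma,Sv)\quad\forall v\in L^2(D),\qquad \nu u_\gamma=\beta p_\gamma\ \text{ on }D.\tag{2.3}$$
The choice $v=\hat u-u_\gamma$ shows $\sigma\|\mu_a^\gamma+\mu_b^\gamma\|_1\le C$. By Theorem 1.2, $y_\gamma$ is bounded in $L^{2+4/N}(Q)$. Thus Lemma 2.1 applies with $M$ independent of $\gamma$.

Let $y$ and $\eta$ be as in that lemma, with $y(0)=0$. Then
$$\begin{aligned}(h_a,\mu_a^\gamma)+(h_b,\mu_b^\gamma)&\le(\mu_a^\gamma-\mu_b^\gamma,y-y_\gamma)+C\eta\\&=[y,p_\gamma]-\nu\|u_\gamma\|^2-(y_d-y_\gamma,y-y_\gamma)+C\eta .\end{aligned}$$
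Inserting this into (2.1) yields
$$\nu\|u_\gamma\|^2+(y_d-y_\gamma,y-y_\gamma)\le[y,T_kp_\gamma]+C\eta+Ck^{-\theta/N}.\tag{2.4}$$

Let $\bar u_k$ be the truncation of $\bar u$ at the variable level $|\beta|k/\nu$. By (2.3), $\beta T_kp_\gamma\to\nu\bar u_k$ in $L^2(D)$. Take $y=\bar y$ and $\eta=0$ in (2.4) and pass to the limit. We obtain
$$\|\bar u-\bar u_k\|^2\le(\bar u,\bar u-\bar u_k)\le Ck^{-\theta/N}.\tag{2.5}$$
The function $\bar u(\bar u-\bar u_k)$ is nonnegative, and it is at least $\bar u^2/2$ where $|\bar u|>2\|\beta\|_\infty k/\nu$. Rescaling $k$ proves (2.2). □

**Corollary 2.3.** *Consider $(PD)$ with $N\le2$, or with $N=3$ and (C). Then $\bar u\in L^r(Q)$ for some $r>N/2+1$, and $\bar y\in C(\bar Q)$. There are nonnegative measures $\bar\mu_a,\bar\mu_b$ on $\bar Q$ with*
$$f'(\bar u)v=\int_{\bar Q}Sv\,d(\bar\mu_a-\bar\mu_b)\quad\forall v\in L^\infty(D),\qquad\int_{\bar Q}(\bar y-y_a)\,d\bar\mu_a=\int_{\bar Q}(y_b-\bar y)\,d\bar\mu_b=0.\tag{2.6}$$

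*Proof.* In these cases $2+\theta/N>N/2+1$, so Theorem 1.2 applies. Let $(\bar\mu_a,\bar\mu_b)$ be a weak-$*$ cluster point of $(\mu_a^\gamma,\mu_b^\gamma)$. Since $\bar y$ is continuous, we may pass to the limit in (2.3) and in
$$0\le(\bar y-y_a,\mu_a^\gamma)+(y_b-\bar y,\mu_b^\gamma)\le f'(u_\gamma)(\bar u-u_\gamma).\qquad\square$$

### 2.2. Error estimates

For the rest of Section 2, we consider $(PD)$ and assume (C). For $\lambda\ne0$, the regularized problem is
$$(PD_\lambda)\qquad\min f(u)\quad\text{subject to}\quad y_a\le\lambda u+Su\le y_b .$$
The operator $\lambda I+S$ is an isomorphism of $L^2(Q)$, since inverting it amounts to solving $Ay+\beta y/\lambda=\beta w/\lambda$. As in [12, Section 2.2], there is therefore a unique solution $u_\lambda$, with state $y_\lambda$ and multipliers $0\le\mu_a,\mu_b\in L^2(Q)$. With
$$\mu=\mu_a-\mu_b,\qquad w=\lambda u_\lambda+y_\lambda,\qquad p=P(y_d-y_\lambda+\mu),$$
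the optimality conditions read
$$\nu u_\lambda=\beta p+\lambda\mu,\qquad\mu_a(w-y_a)=\mu_b(y_b-w)=0.\tag{2.7}$$
The first equation says that $f'(u_\lambda)v=(\mu,\lambda v+Sv)$ for all $v$.

From now on $|\lambda|$ is small, so that $\hat u$ is feasible for $(PD_\lambda)$ with margin $\sigma/2$. Comparing costs and then taking $v=\hat u-u_\lambda$ gives
$$\|u_\lambda\|+\|\mu_a+\mu_b\|_1\le C .$$
In particular, Lemmas 1.3 and 2.1 apply to $p$ with constants independent of $\lambda$. If $\lambda\beta\ge0$, we may assume $\lambda>0$ and $\beta\ge0$, after changing the signs of $u$, $\lambda$ and $\beta$.

**Lemma 2.4.** *If $\lambda>0$ and $\beta\ge0$, then*
$$y_a-C\lambda^{4/(N+4)}\le y_\lambda\le y_b+C\lambda^{4/(N+4)},\qquad\|u_\lambda\|_\infty\le C\lambda^{-N\kappa}.$$

*Proof.* Put $\delta=\lambda^{4/(N+4)}$, $v=y_a-y_\lambda$, $V=\{v>\delta\}$ and $m=1+\|Ay_a\|_\infty$. On $V$, feasibility gives $u_\lambda>\delta/\lambda$, and hence $Av\le m-\beta u_\lambda\le m$. Since $Bv\le0$ and $v(0)\le0$, the forward versions of (1.4) and (1.2) give
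$$\int_V\beta u_\lambda\le m|V|,\qquad v\le\delta+C|V|^{2/(N+2)}.$$
Thus $\beta u_\lambda\le2m$ on at least half of $V$. At such points, (2.7) leaves two possibilities:

- $\lambda\mu\ge\nu u_\lambda/2$, and then $\mu\ge\nu\delta/(2\lambda^2)$;
- $\beta p\ge\nu u_\lambda/2$, and then $2mp\ge\beta u_\lambda p\ge\nu\delta^2/(2\lambda^2)$.

The $L^1$-bound on $\mu$ and (1.1) now imply
$$|V|\le C\lambda^2/\delta+C(\lambda^2/\delta^2)^{1+2/N}\le C\delta^{(N+2)/2}.$$
Hence $v\le C\delta$. The estimate for $y_\lambda-y_b$ is symmetric. In particular, $y_\lambda$ is uniformly bounded and $|u_\lambda|\le C/\lambda$.

Where $\mu_a>0$, we have $u_\lambda=v/\lambda\le C\delta/\lambda=C\delta^{-N/4}$. If in addition $p>0$, then $\mu_a\le\nu u_\lambda/\lambda\le C\delta^{-(N+2)/2}$. By (1.4) and (1.2),
$$p^+\le P\big(\chi_{\{p>0\}}(C+\mu_a)\big)\le C\delta^{-N/2}.$$
Where $\mu_a=0$, we have $\nu u_\lambda\le\beta p$. So $u_\lambda\le C\delta^{-N/2}=C\lambda^{-2N/(N+4)}$ everywhere, and the lower bound is symmetric. Together with $|u_\lambda|\le C/\lambda$, this is the assertion. □

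**Theorem 2.5.** *Under Assumption 1.1 and (C), for every $N\ge1$ and all small $\lambda\ne0$,*
$$\|u_\lambda-\bar u\|\le C|\lambda|^{1/(N+2)}.$$
*If $\lambda\beta\ge0$ a.e. in $Q$, then $\|u_\lambda-\bar u\|\le C|\lambda|^\kappa$.*

*Proof.* Let $e=u_\lambda-\bar u$ and $b=\|\beta\|_\infty$. We estimate both terms on the right of
$$\nu\|e\|^2\le f'(u_\lambda)e-f'(\bar u)e.\tag{2.8}$$

*Step 1: the term $f'(u_\lambda)e$.* By (2.7),
$$-f'(u_\lambda)e=\lambda(\mu,\bar u)+(\mu_a,\bar y-y_a)+(\mu_b,y_b-\bar y).$$
Lemma 2.1 with $y=\bar y$ and $\eta=0$ therefore gives
$$-f'(u_\lambda)e\ge\int_QX_k-C(1+k)^{-2/N},\tag{2.9}$$
where
$$X_k=\lambda\mu\bar u+\beta\bar u(p-T_kp)+2\sigma|\mu|\chi_{\{\mu p<0,\ |p|>k\}}.$$
Fix $k_0\ge1$, let $0\le k\le k_0$, and set $Z=\{\beta\bar up>0,\ |\bar u|\le k_0\}$. The first two terms of $X_k$ add up to $\nu u_\lambda\bar u-\beta\bar uT_kp$, and $u_\lambda\bar u\ge-e^2/4$. Hence
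$$\begin{aligned}X_k&\ge-\tfrac\nu4e^2-b\,\bar u^2\chi_{\{|\bar u|>k_0\}}&&\text{outside }Z,\\X_k&\ge\lambda\mu\bar u+2\sigma|\mu|\chi_{\{\mu p<0,\ |p|>k\}}&&\text{on }Z.\end{aligned}\tag{2.10}$$
Choose $k=k_0=|\lambda|^{-N/(N+2)}$ and put $\varepsilon=|\lambda|^{2/(N+2)}$, so that $|\lambda|k=k^{-2/N}=\varepsilon$. Then $X_k\ge-\varepsilon|\mu|$ on $Z$. With (2.2), we arrive at
$$f'(u_\lambda)e\le\tfrac\nu4\|e\|^2+C\varepsilon.\tag{2.11}$$

*Step 2: the term $-f'(\bar u)e$.* We keep $k$ and $\varepsilon$, and first correct $y_\lambda$ so that it is almost feasible. Let $z=R\varphi$ solve $z+|\lambda|Az=\varphi$, $Bz=0$, $z(0)=0$. By the maximum principle, duality and interpolation, $R$ is a contraction in $L^\infty$, $L^1$ and $L^2$.

Take $\varphi=(\lambda-|\lambda|\beta)u_\lambda$ and $y=y_\lambda+z$. Then $\|z\|\le C|\lambda|$ and $y+|\lambda|Ay=w\in[y_a,y_b]$. By (C) and the maximum principle,
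$$y_a-\eta\le y\le y_b+\eta,\qquad\eta=|\lambda|\max\{\|Ay_a\|_\infty,\|Ay_b\|_\infty\}.$$
So (2.4) holds for this $y$.

To estimate the contribution of $z$ to (2.4), we claim that
$$|[R\psi,T_kp_\gamma]|\le\min\big\{2k|\lambda|^{-1}\|\psi\|_1,\ C\|\psi\|_\infty\big\}.$$
The first bound follows from $|\lambda|AR\psi=\psi-R\psi$. For the second, let $\|\psi\|_\infty\le1$. Then $|[R\psi,p_\gamma]|\le\|A^*p_\gamma\|_1$. Moreover, (1.3) with $h=1+R\psi$ and $h=1-R\psi$ gives $|[R\psi,(\pm p_\gamma-k)^+]|\le2\|A^*p_\gamma\|_1$. Since $\|A^*p_\gamma\|_1\le C$, the claim follows.

For $\ell\ge2$, split $\varphi$ according to whether $|u_\lambda|\le\ell k$ or not. The claim gives
$$|[z,T_kp_\gamma]|\le C\ell\varepsilon+\frac C\ell\int_{\{|u_\lambda|>2k\}}u_\lambda^2\le C\ell\varepsilon+\frac C\ell\|e\|^2 .$$
In the last step we used (2.2) and the inequality $u_\lambda^2\le4e^2+4\bar u^2\chi_{\{|\bar u|>k\}}$ on $\{|u_\lambda|>2k\}$.

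Letting $\gamma\to\infty$ in (2.4) now yields
$$-f'(\bar u)e\le-\nu(u_\lambda,\bar u-\bar u_k)+C\ell\varepsilon+\frac C\ell\|e\|^2 .$$
By (2.5), $-(u_\lambda,\bar u-\bar u_k)\le-(e,\bar u-\bar u_k)\le C\sqrt\varepsilon\,\|e\|$. For a large fixed $\ell$, we obtain $-f'(\bar u)e\le\frac\nu4\|e\|^2+C\varepsilon$. Together with (2.8) and (2.11), this proves the first estimate.

*Step 3: the case $\lambda>0$, $\beta\ge0$.* The term $-f'(\bar u)e$ is now controlled by the maximal constraint violation, an argument used for penalty methods in [7]. Indeed, (2.3) and Lemma 2.4 give $f'(u_\gamma)(u_\lambda-u_\gamma)\ge-C\lambda^{4/(N+4)}$. Hence $-f'(\bar u)e\le C\lambda^{2\kappa}$.

For the other term, take $k_0=2\sigma/(\lambda(1+b/\nu))$ and let $\bar X$ be the mean of $X_k$ over $k\in(0,k_0)$. We show that $\bar X\ge-\frac\nu4e^2$ on $Z$. This is clear where $\mu\bar u\ge0$. Elsewhere on $Z$ we have $\mu p<0$, because $\bar u$ and $p$ have the same sign. There (2.10) gives
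$$\bar X\ge\lambda\mu\bar u+2\sigma|\mu|\min\{|p|/k_0,1\}.$$
If $|p|\ge k_0$, this is nonnegative, since $\lambda|\bar u|\le2\sigma$. If $|p|<k_0$, we use (2.7) to write
$$\lambda\mu\bar u=\frac\lambda\nu\beta\mu p+\frac{(\lambda\mu)^2}\nu-\lambda\mu e\ge-\frac{2\sigma}{k_0}|\mu p|-\frac\nu4e^2 ,$$
which again gives $\bar X\ge-\frac\nu4e^2$.

Averaging (2.9), and using (2.10) and (2.2) outside $Z$, we get
$$f'(u_\lambda)e\le\frac\nu4\|e\|^2+Ck_0^{-2/N}+\frac C{k_0}\int_0^{k_0}(1+k)^{-2/N}dk\le\frac\nu4\|e\|^2+C\lambda^{2\kappa},$$
because $2\kappa\le2/N$ and $2\kappa<1$. Now (2.8) completes the proof. □

### 2.3. An example attaining all bounds

**Theorem 2.6.** *For every $N\ge1$ there is a problem $(PD)$ satisfying Assumption 1.1 and (C) with the following properties. The domain $\Omega$ is the unit ball, $y_a$ is a quadratic polynomial, $y_b$ is constant, and $\beta=\chi_E$ with $E=\omega\times(0,T)$ and $\omega$ open. Moreover:*

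*(i) $\bar u\notin L^{2+2/N}(Q)$.*

*(ii) If $N\ge4$, then $\bar y\notin C(\bar Q)$.*

*(iii) For all sufficiently small $|\lambda|$,*
$$\|u_\lambda-\bar u\|_{L^2(E)}\ge\begin{cases}c\,\lambda^\kappa,&\lambda>0,\\c\,|\lambda|^{1/(N+2)},&\lambda<0.\end{cases}$$

The idea is to make $\omega$ just thin enough at the origin for a Dirac measure at $(0,T)$ to be the multiplier of a smooth bound.

We take $T=\nu=1$ and $\alpha=0$, and measure time backwards from $T$. Points are written as $z=(x,\tau)$ with $\tau=1-t$, or as $\zeta=(\xi,s)$. We put $\varrho(\zeta)=(|\xi|^2+|s|)^{1/2}$.

Let $\Phi(\xi,s)=(4\pi s)^{-N/2}\exp(-|\xi|^2/(4s))$, extended by zero for $s\le0$. For $|\xi|\le1/2$, the Neumann heat kernel has the form
$$0\le G(x,\xi,s)=\Phi(x-\xi,s)+H(x,\xi,s).$$
The function $H$ solves the heat equation with zero initial data and smooth Neumann data that vanish to infinite order at $s=0$. Extended by zero, it is therefore smooth for $x\in\bar\Omega$, $|\xi|\le1/2$, $s\le1$. We have
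$$(Su)(z)=\int_EG(x,\xi,s-\tau)u(\zeta)\,d\zeta .$$

Let $r_j=4^{-j}$ for $j\ge2$, and let $\omega$ be the union of the shells
$$\omega_j=\{r_j<|\xi|<r_j+r_j^{N+1}\}.$$
If $N\ge4$, we add to $\omega$ the open balls of radius $\rho_j=r_j^{N/2}$ centered at $\pm2r_j\mathbf e_i$, $1\le i\le N$. Then $\omega$ is invariant under permutations and sign changes of the coordinates, and $|\omega\cap\{|\xi|<r\}|\le Cr^{2N}$. Dyadic summation gives
$$\int_{E\cap\{\varrho\le r\}}\varrho^{-a}\le Cr^{2N+2-a}\quad(a<2N+2),\qquad\int_{E\cap\{\varrho>r\}}\varrho^{-a}\le Cr^{2N+2-a}\quad(a>2N+2).\tag{2.12}$$

Our candidate for the solution is
$$\bar u(\xi,s)=\chi_E\,G(0,\xi,s),\qquad\bar y=S\bar u .$$
Since $0\le\bar u\le C\varrho^{-N}$, we have $\bar u\in L^q(Q)$ for $q<2+2/N$, and $\bar y$ is continuous on $\bar Q$ away from $z=0$. On the sets $W_j=\omega_j\times(r_j^2,2r_j^2)$ we have $\varrho\le2r_j$ and, for large $j$,
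$$\bar u\ge cr_j^{-N},\qquad|W_j|\ge cr_j^{2N+2}.\tag{2.13}$$
We denote the mean value over $W_j$ by $\mathcal M_j$.

**Lemma 2.7.** *For $z\in\bar Q$ with $d=\varrho(z)>0$,*
$$\bar y(z)=\|\bar u\|^2+\int_{E\cap\{\varrho\le2d\}}\Phi(\zeta-z)\bar u(\zeta)\,d\zeta+O(d^2).\tag{2.14}$$

*Proof.* We compare $\bar y(z)$ with $\|\bar u\|^2=\int_EG(0,\xi,s)\bar u$. The contribution of $H$ to $\bar y$ is smooth and even in $x$. It thus differs from its value at $z=0$ by $O(d^2)$. By (2.12), $\int_{\{\varrho\le2d\}}\Phi\bar u=O(d^2)$.

For $\varrho(\zeta)>2d$, Taylor's formula and the homogeneity of $\Phi$ give
$$\Phi(\zeta-z)-\Phi(\zeta)=-x\cdot\nabla\Phi+\tfrac12x^\top\nabla^2\Phi\,x-\tau\Phi_s+O(d^3\varrho^{-N-3}).\tag{2.15}$$
Multiply by $\bar u$ and integrate over $E\cap\{\varrho>2d\}$. The remainder contributes $O(d^2)$ by (2.12). By symmetry and $\Delta\Phi=\Phi_s$, the other terms contribute
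$$\Big(\frac{|x|^2}{2N}-\tau\Big)I,\qquad I=\int_{E\cap\{\varrho>2d\}}\Phi_s\big(\Phi+H(0,\cdot,\cdot)\big).$$

It remains to show that $I$ is bounded. The part with $H$ is bounded because $\varrho^{-N-2}\in L^1(E)$. The other part is the integral of an exact derivative in $s$. With $s_0(\xi)=\min\{1,(4d^2-|\xi|^2)^+\}$, it equals
$$\frac12\int_\omega\big(\Phi(\xi,1)^2-\Phi(\xi,s_0(\xi))^2\big)\,d\xi .$$
Here $\Phi(\xi,s_0(\xi))$ vanishes for $|\xi|\ge2d$ and is at most $Cd^{-N}$ otherwise. Since $|\omega\cap\{|\xi|<2d\}|\le Cd^{2N}$, the integral is bounded. □

**Lemma 2.8.** *The state $\bar y$ is bounded. For all $v\in L^2(Q)$,*
$$|\mathcal M_jSv-(\bar u,v)|\le Cr_j\|v\|_{L^2(E)},\qquad\big|\mathcal M_j\bar y-\|\bar u\|^2\big|\le Cr_j^2.\tag{2.16}$$

*Proof.* For $N\le3$, boundedness follows from Theorem 1.2. For $N\ge4$, integration in time gives
$$\bar y(z)\le C+C\int_\omega|x-\xi|^{2-N}|\xi|^{-N}d\xi .$$
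By Newton's theorem, the contribution of $\omega_j$ is largest at $x=0$, where it is $O(r_j^2)$. The balls of radius $\rho_j$ always contribute at most $Cr_j^{-N}\rho_j^2=C$. They contribute only $O(r_j^2)$ unless $r_j<|x|<3r_j$, which holds for at most one $j$. So $\bar y$ is bounded.

Let $\Phi_j(\zeta)=\mathcal M_j\Phi(\zeta-\cdot)$. The integral of $\Phi(\cdot,s)$ over any sphere is at most $Cs^{-1/2}$. Hence, for every $\zeta$,
$$\Phi_j(\zeta)\le Cr_j^{-2N-2}\,r_j^{N+1}\int_{r_j^2}^{2r_j^2}|s-\tau|^{-1/2}d\tau\le Cr_j^{-N}.$$
For $\varrho>4r_j$, (2.15) and the symmetry of $W_j$ give $|\Phi_j-\Phi|\le Cr_j^2\varrho^{-N-2}$. By (2.12), $\|\Phi_j-\Phi\|_{L^2(E)}\le Cr_j$. Averaging changes the kernel $H$ by $O(r_j)$ uniformly. This proves the first estimate in (2.16).

The second follows by averaging (2.14), since $\int_{\{\varrho\le4r_j\}}\Phi_j\bar u\le Cr_j^2$. □

*Proof of Theorem 2.6.* We choose
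$$y_d=\bar y,\qquad y_a=\|\bar u\|^2-L(|x|^2+\tau).$$
By (2.14), $\bar y\ge y_a$ if $L$ is large. The state $S1$ is continuous, nonnegative, and positive at $z=0$. We enlarge $L$ until $S1>0$ on the compact set $\{y_a\ge0\}$. A large constant control $\hat u$ then satisfies $S\hat u>y_a$ in $\bar Q$. Let $y_b$ be a constant exceeding $\sup\bar y$ and $\max S\hat u$. Assumption 1.1 holds, and so does (C), since $\partial_ny_a=-2L$.

If $u$ is feasible, then (2.16) gives
$$(\bar u,u)=\lim_j\mathcal M_jSu\ge\lim_j\mathcal M_jy_a=\|\bar u\|^2 .$$
Hence $f(u)\ge\frac12\|u\|^2\ge\frac12\|\bar u\|^2=f(\bar u)$, and $\bar u$ is optimal.

(i) By (2.13), $\int_{W_j}\bar u^{2+2/N}\ge c$ for all large $j$, and the sets $W_j$ are disjoint.

(ii) Let $z_j=(2r_j\mathbf e_1,r_j^2)$. In (2.14), restrict the integral to the cylinder $|\xi-2r_j\mathbf e_1|<\rho_j$, $0<s-r_j^2<\rho_j^2$. For large $j$, it contributes at least $cr_j^{-N}\rho_j^2=c$. Thus $\liminf\bar y(z_j)>\|\bar u\|^2$, whereas $\mathcal M_j\bar y\to\|\bar u\|^2$. So $\bar y$ has no continuous extension to $z=0$.

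(iii) Let $\lambda>0$. By Lemma 2.4, $u_\lambda\le k:=C\lambda^{-N\kappa}$. Take the first $j$ for which the lower bound on $\bar u$ in (2.13) is at least $2k$. Then $\bar u-u_\lambda\ge\bar u/2$ on $W_j$, and
$$\|u_\lambda-\bar u\|_{L^2(W_j)}\ge cr_j\ge ck^{-1/N}\ge c\lambda^\kappa .$$

Now let $\lambda<0$, $e=u_\lambda-\bar u$ and $\varepsilon=|\lambda|^{2/(N+2)}$. By (2.8) and (2.11), $(\bar u,e)=f'(\bar u)e\le C\varepsilon$. The lower constraint reads $|\lambda|u_\lambda\le\bar y-y_a+Se$. Averaging it over $W_j$ and using (2.13) and (2.16), we find
$$|\lambda|\big(cr_j^{-N}-Cr_j^{-N-1}\|e\|_{L^2(E)}\big)\le C\big(r_j^2+\varepsilon+r_j\|e\|_{L^2(E)}\big).$$
Hence there are constants $c_1,C_1>0$ such that $\|e\|_{L^2(E)}\le c_1r_j$ implies $|\lambda|r_j^{-N}\le C_1(r_j^2+\varepsilon)$. With $r_j=a\sqrt\varepsilon$, the latter inequality becomes $a^{-N}\le C_1(a^2+1)$. This fails for $a\le a_0$, where $a_0>0$ is independent of $\lambda$. Choosing $j$ with $a_0/4<a\le a_0$ gives $\|e\|_{L^2(E)}>c_1r_j\ge c\sqrt\varepsilon$. □

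## 3. Boundary control problems

### 3.1. Optimality conditions in one space dimension

For $(PB)$, square integrable controls need not have continuous states even if $N=1$. Theorem 2.2 removes this difficulty for the optimal control.

**Theorem 3.1.** *Let $N=1$ and let Assumption 1.1 hold. Then the optimal control of $(PB)$ belongs to $L^s(\Sigma)$ for all $s<3$. The optimal state is continuous, and the multiplier rule (2.6) holds.*

*Proof.* Theorem 2.2 gives the integrability. Since $3>N+1$, Theorem 1.2 and the proof of Corollary 2.3 apply. □

### 3.2. An example with a discontinuous optimal state

**Theorem 3.2.** *For every $N\ge2$ there is a problem $(PB)$ satisfying Assumption 1.1, with a smooth domain, polynomial bounds and $\beta=\chi_E$ for a relatively open set $E\subset\Sigma$, such that $\bar y\notin C(\bar Q)$. In particular, $\bar u\notin L^s(\Sigma)$ for every $s>N+1$.*

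*Proof.* We keep $T=\nu=1$, $\alpha=0$ and the notation of Section 2.3, and write $x=(x',x_N)$. Let $\Omega\subset\{x_N>0\}$ be a smooth bounded domain that contains the upper half of the unit ball and is invariant under orthogonal transformations of $x'$. For $\xi_N=0$ and $|\xi|\le1/2$, the Neumann kernel is $G=2\Phi+H$. Here $H$ is again smooth, because $\partial_n\Phi(x-\xi,s)$ vanishes on the flat part of the boundary.

Let $\rho_j=r_j^N$. We define $E$ as the union, over $j\ge j_0$, $1\le i\le N-1$ and both signs, of the cylinders
$$\xi_N=0,\qquad\big|\xi\pm\sqrt{2N-1}\,r_j\mathbf e_i\big|<\rho_j,\qquad0<s-r_j^2<\rho_j^2 .$$
For large $j_0$, all points of $E$ satisfy $|\xi|<1/2$ and
$$2(N-1)s\le|\xi|^2\le2Ns.\tag{3.1}$$
The cylinders with index $j$ have surface measure $C\rho_j^{N+1}\le Cr_j^{2N+2}$, so (2.12) holds again. Put $\bar u=\chi_EG(0,\cdot,\cdot)\in L^2(\Sigma)$ and $\bar y=S\bar u$. As before, $\bar y$ is continuous away from $z=0$.

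*Upper bound for $\bar y$.* The integral of $\Phi(\cdot,s)$ over a hyperplane is at most $Cs^{-1/2}$. So the cylinders with index $j$ contribute at most $Cr_j^{-N}\rho_j=C$ to $\bar y(z)$. They contribute only $O(r_j^2)$ unless $\frac12<\varrho(z)/(\sqrt{2N}\,r_j)<2$, which holds for at most one $j$. Hence $\bar y$ is bounded.

*Lower bound for $\bar y$.* We repeat the proof of Lemma 2.7. The contribution of $H$ is smooth and even in $x'$, so it changes by $O(d^2+x_N)$. In the integral of (2.15), the first derivatives and the mixed second derivatives drop out, by symmetry and because $\xi_N=0$. What remains of the Taylor polynomial is
$$\Phi\cdot\Big(\frac{|x'|^2}{2(N-1)}\,\frac{|\xi|^2-2(N-1)s}{4s^2}+\tau\,\frac{2Ns-|\xi|^2}{4s^2}\Big)+\frac{x_N^2}2\,\partial_N^2\Phi .$$
The first term is nonnegative by (3.1). For $\varrho>2d$, the second is at least $-Cx_N\varrho^{-N-1}$, and $\varrho^{-N-1}\bar u\in L^1(E)$ by (2.12). Consequently,
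$$\bar y(z)\ge\|\bar u\|^2+2\int_{E\cap\{\varrho\le2d\}}\Phi(\zeta-z)\bar u(\zeta)\,d\zeta-C(d^2+x_N).\tag{3.2}$$
We take $y_d=\bar y$ and $y_a=\|\bar u\|^2-L(|x|^2+x_N+\tau)$. We choose $L$, $\hat u$ and $y_b$ as in the proof of Theorem 2.6. Then Assumption 1.1 holds and $\bar u$ is feasible.

*Optimality.* Every state $Su$ is continuous in $\Omega\times[0,T]$, so the constraints hold pointwise there. On $E$ we have $\Phi(\xi-h\mathbf e_N,s)\le\Phi(\xi,s)$. Dominated convergence therefore gives
$$(Su)(h\mathbf e_N,\tau=0)\to(\bar u,u)\quad\text{as }h\downarrow0.\tag{3.3}$$
For feasible $u$, this implies $(\bar u,u)\ge\|\bar u\|^2$ and hence $f(u)\ge f(\bar u)$.

*Discontinuity.* At $z_j=(\sqrt{2N-1}\,r_j\mathbf e_1,r_j^2)$, the integral in (3.2) is at least $cr_j^{-N}\rho_j=c$ for large $j$. Thus $\liminf\bar y(z_j)>\|\bar u\|^2$. By (3.3), $\bar y$ tends to $\|\bar u\|^2$ along the normal. Hence $\bar y\notin C(\bar Q)$, and the last assertion follows from Theorem 1.2. □

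**Remark 3.3.** The lower bounds in this paper are worst-case statements over the class $\beta\in L^\infty(D)$ admitted in [12]. Both examples use control regions that are thin at the contact point, and they do not limit what can be proved when $\beta$ is bounded away from zero. The example of Theorem 3.2 does not satisfy (C). We have shown the exponent in Theorem 2.2 to be sharp only for distributed control under (C).
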